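# Feature-distributed sparse regression: a phase-sketching approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sparse linear regression with $N$ samples when the $D$ features are divided among $m\ge2$ machines. The screen-and-clean method of Yang, Mahoney, Saunders and Sun reaches the lasso rate with $\widetilde O(mNs)$ bits, provided marginal screening retains all $s$ relevant features. We remove both the screening assumption and the factor $s$. Our method applies to every normalized design that satisfies a compatibility condition, given upper bounds on the signal size, noise level and effective sparsity. Once $N$ exceeds the effective sparsity by logarithmic factors, it sends $O(mN)$ bits at bounded signal-to-noise ratio and $O(mN\log m)$ bits in general. On well-conditioned designs, a variant needs only logarithmically many rounds. When $D$ is polynomially larger than $mN$ and the signal and sparsity bounds are not too small, we prove a lower bound for all interactive protocols that matches our cost up to a constant factor.

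## 1 Introduction

When a dataset is split by features, no machine can evaluate a residual on its own. Any method for fitting a joint model must therefore move information about residuals across the network. This paper asks how many bits that takes.

We consider the sparse linear model
$$y=X\beta^*+\epsilon,$$
where $X\in\mathbb R^{N\times D}$ has its columns divided among $m$ machines. Let $S=\operatorname{supp}(\beta^*)$ and $s=\max\{1,|S|\}$. Let $\sigma>0$ bound the noise level and let $B\ge\|\beta^*\|_1$. The benchmark is the prediction error of the centralized lasso,
$$\epsilon_{\rm st}(k)=\sigma\sqrt{k\log D/N}.$$
Here $k$ is an effective sparsity, of order $s/\alpha$ for a design with restricted eigenvalue $\alpha$.

Yang et al. [20] first discard features by marginal screening and then run an iterative Hessian sketch. Their main theorem [20, Theorem 3.5] gives linear convergence to statistical precision and leads to a cost of $\widetilde O(mNs)$ bits. The screening step requires every relevant feature to have a large coefficient and a large marginal correlation with $y$.

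We obtain linear convergence without screening. The cost per sample is of order
$$\Psi(k)=m+a\log\Big(1+\min\Big\{a,\frac{B^2}{a\sigma^2}\Big\}\Big),\qquad a=\min\{m,k\}.\tag{1}$$
Our contributions are as follows.

- **General designs.** For normalized columns and a compatibility condition, and given $k,B,\sigma$, we reach the lasso rates in prediction and $\ell_1$ error with $O(N\Psi(k))+\widetilde O(mk)$ bits and $\widetilde O(k)$ rounds. In the scaling of [20], where $B=1$ and $\sigma$ is constant, the leading term is $O(mN)$, with no hidden logarithm.
- **Well-conditioned designs.** If sparse eigenvalues lie between known constants, logarithmically many rounds suffice. Only an upper bound $k\ge s$ is needed, and the cost is $O(N\Psi(s))$ when $N\ge k\log D\,\log(2+B/\sigma)$.
- **A matching lower bound.** Suppose $D\ge(mN)^{1+\tau}$, $N\gtrsim k\log D$, and $B$ and $k$ are not too small. Then every protocol that attains the lasso rate in $\ell_1$ or $\ell_2$ error sends $\Omega(N\Psi(k))$ bits, however many rounds it uses.

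**Related work.** DECO [18] sends $O(mN^2)$ numbers. The greedy method of Huang and Tsay [9] avoids marginal screening, but assumes a minimum signal strength and pays a sparsity factor in communication.

The closest result is FDLasso, by Chen and Zhang [5]. For sub-Gaussian designs with bounded spectrum and bounded coefficients, it attains the lasso rates with $O(\log N)$ rounds and $O(mN\log N)$ bits. In that setting, for $s\le N/(\log D\log N)$, Theorem 3.6 keeps the order of the rounds and sends $O(N(m+a\log(1+a)))$ bits, where $a=\min\{m,s\}$. This is never of larger order, and is of smaller order if $m=N^{o(1)}$ or $s=o(m)$. Chen and Zhang also state a lower bound of order $mN\log N$. It concerns protocols that do not know $s$ and must be accurate throughout their model class, which allows every $s=o(N/\log D)$. The guarantee just quoted omits the top of that range, and we make no claim about that class of protocols.

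Our algorithms combine several known ideas. Sending residues in order to recover a sum goes back to Körner and Marton [12]; see [13] for Gaussian sources and [2] for periodic quantizers. A nonlinearity applied to Gaussian measurements only rescales their correlation with the measurement vector, a classical fact exploited in [16]. Our cleaning step uses an anchored quadratic model as in [15, 20], exponentiated gradients [11], and restarts as in [1, 10]. The well-conditioned variant uses decreasing thresholds as in [19].

For lower bounds, the closest ideas are those on interactive correlation estimation [8] and on detecting a hidden correlation [6]. A logarithmic cost per party for addition appears in [17] and, through a multiscale information argument, in [3]. We need versions for Gaussian vectors whose noisy sum is already public, and we prove them directly.

## 2 A phase-sketching approach

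Machine $i$ holds a block of columns $X^{(i)}$ and the corresponding coefficients $\beta^{(i)}$. It has a private link to a center, which holds $y$. We count every bit on every link, so a broadcast is charged $m$ times. Local computation is free and, as in [20], so is shared randomness.

A machine's actions depend only on its data, the shared randomness and the earlier bits on its link. Those bits also determine which end of the link speaks next, so timing carries no information. A round is one batch of messages in one direction.

Write $\bar X=X/\sqrt N$, $\Gamma=\bar X^T\bar X$ and $\|v\|_\Gamma=\|\bar Xv\|_2$. Throughout, $m,k\le D$, the dimension $D$ exceeds an absolute constant, and $\eta=2^{-12}$. The letters $C$ and $c$ denote sufficiently large and sufficiently small positive constants.

Each stage first estimates the correlations of the features with the residual $r=(y-X\beta)/\sqrt N$, and then updates $\beta$. The local fitted vectors may be much larger than $r$, so describing them accurately is wasteful. The machines instead send their random projections modulo $2\pi$.

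---

**Algorithm 1** Phase sketch at $\beta$, with scale $\nu$ and size $n$

Put $q=\lceil2\pi\sqrt{m/\eta}\rceil$ and $h=2\pi/q$. Perform $n$ independent copies of steps 1–3 in parallel.

1. Draw shared independent variables $\xi\sim\mathcal N(0,I_N)$ and $U_1,\dots,U_m\sim{\rm Unif}[-\frac12,\frac12]$.
2. Machine $i$ computes $t_i=\xi^T\bar X^{(i)}\beta^{(i)}/\nu$ and rounds $t_i/h+U_i$ to the nearest integer. It sends a residue $K_i$ of that integer modulo $q$ with least absolute value, in a prefix code of length $O(\log(2+|K_i|))$.
3. The center broadcasts a random sign $\varsigma\in\{\pm1\}$ with mean
$$\sin\Big(\frac{\xi^Ty}{\nu\sqrt N}-h\sum_i(K_i-U_i)\Big).$$

Each machine forms its block of $g$, the average of the $n$ vectors $\nu\varsigma\bar X^T\xi$.

---

For a general design, the cleaning step approximately minimizes
$$f(b)=\tfrac12\|b-\beta_t\|_\Gamma^2-g^Tb+\lambda\|b\|_1.\tag{2}$$
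The response enters only through $g$, so this step needs just $\widetilde O(k)$ further sketch rows.

---

**Algorithm 2** General designs

Start from $\beta_0=0$. For $t=0,\dots,T-1$, put $\rho=\rho_t=2^{1-t}B$ and do the following.

1. Obtain $g$ from Algorithm 1 at $\beta_t$, with $\nu=(\rho+2\sigma)/\sqrt\eta$ and $n=n_t=\lceil Ck(\nu/\rho)^2\log D\rceil$.
2. Put $R=\min\{B,\sqrt k\rho\}$. Put $o=0$ if $R=B$, and $o=\beta_t$ otherwise. Set $\theta=0\in\mathbb R^D$ and
$$\lambda=\frac{\rho}{32\sqrt k},\qquad \gamma=\frac{c}{\sqrt k\rho\log^2D},\qquad J=\lceil Ck\log^3D\rceil.$$
3. For $l=1,\dots,J$:
   - Through the center, approximate $Z=\sum_j\cosh\theta_j$ by $\widetilde Z$ with $|Z/\widetilde Z-1|\le D^{-3}$. Set $b_l=o+R\sinh(\theta)/\widetilde Z$, coordinatewise.
   - Draw a fresh shared $\xi\sim\mathcal N(0,I_N)$ and put $\phi_l=\bar X^T\xi$. Through the center, compute a number $p_l$ within $RD^{-3}$ of $\phi_l^T(b_l-\beta_t)$.
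   - Set $G_l=p_l\phi_l-g+\lambda\operatorname{sign}(b_l)$ and $\theta\leftarrow\theta-\gamma G_l$.
4. Set $\beta_{t+1}=J^{-1}\sum_lb_l$.

---

If the sparse eigenvalues of $\Gamma$ lie in $[\alpha,L]$, cleaning needs no communication. Let $\kappa=L/\alpha$ and ${\rm soft}_\vartheta(x)=\operatorname{sign}(x)(|x|-\vartheta)_+$.

---

**Algorithm 3** Well-conditioned designs

Start from $\beta_0=0$. For $t=0,\dots,T-1$, put $\vartheta_t=(1-\frac1{4\kappa})^tB$ and do the following.

1. Obtain $g$ from Algorithm 1 at $\beta_t$, with
$$\nu_t=\frac{\sqrt L\min\{12\kappa\sqrt k\,\vartheta_t,\,2\kappa B\}+2\sigma}{\sqrt\eta},\qquad n_t=\big\lceil C_{\alpha,L}(\nu_t/\vartheta_t)^2\log D\big\rceil.$$
2. Set $\beta_{t+1}={\rm soft}_{2\vartheta_t}(\beta_t+g/L)$.

---

Both algorithms leave each block of the estimate on its machine. The end of Appendix A explains how to collect it at the center.

## 3 Theoretical properties of the phase-sketching approach

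We first state the conditions on the problem. Proofs for this section are in Appendix A.

**Condition 3.1** (scaling and noise).
*(a) Every column of $X$ has norm at most $\sqrt N$, and $\|\beta^*\|_1\le B$.*
*(b) $\|\epsilon\|_2\le2\sigma\sqrt N$ and $\|X^T\epsilon\|_\infty\le2\sigma\sqrt{N\log D}$.*

**Condition 3.2** (compatibility). *The integer $k\ge s$ satisfies $\|v_S\|_1^2\le k\|v\|_\Gamma^2$ whenever $\|v_{S^c}\|_1\le2\|v_S\|_1$.*

**Condition 3.3** (sparse eigenvalues). *We have $\alpha\|v\|_2^2\le\|v\|_\Gamma^2\le L\|v\|_2^2$ for every $v$ with at most $300\kappa^2s$ nonzero entries.*

Given part (a), independent centered Gaussian errors of variance at most $\sigma^2$ satisfy part (b) with probability at least $1-2/D-e^{-N/2}$. A restricted eigenvalue $\alpha$ on the cone in Condition 3.2 gives that condition with $k=\lceil s/\alpha\rceil$. The cone has aperture 2, compared with 1 in [20]. In exchange, we need only an upper bound on $\|\beta^*\|_1$, not its value.

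The first result says that wrapping around the circle changes the expected correlations only by a common factor close to one.

**Lemma 3.4.** *Assume Condition 3.1(a). Run Algorithm 1 with $\nu\ge\max\{\sigma,\|r\|_2/\sqrt\eta\}$ and $n\ge4\log D$.*

*(a) There is $\mu\in[1-\eta,1]$ such that, with probability at least $1-D^{-4}$,*
$$\|g-\mu\bar X^Tr\|_\infty\le C\nu\sqrt{\log D/n}.$$

*(b) Suppose $\|\bar X^{(i)}\beta^{(i)}\|_2\le u_i+u_i'$ with $u_i,u_i'\ge0$, where at most $k$ of the $u_i$ are nonzero, $\sum_iu_i\le2B$ and $\sum_iu_i'\le\sqrt m\,\nu$. Then, with probability at least $1-D^{-4}$, at most $Cn\Psi(k)$ bits are sent.*

Our main upper bound is the following.

**Theorem 3.5.** *Assume Conditions 3.1 and 3.2. Let $T\ge0$ be the least integer with $2^{1-T}B\le(4/\eta)\epsilon_{\rm st}(k)$. With probability at least $1-T/D^2$, Algorithm 2 satisfies*
$$\|\beta_t-\beta^*\|_\Gamma+\frac{\|\beta_t-\beta^*\|_1}{\sqrt k}\le2^{1-t}B\qquad(0\le t\le T)$$
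*and sends at most*
$$C\big(N\Psi(k)+mkT\log^4D\big)$$
*bits in at most $CkT\log^3D$ rounds. The constant $C$ is absolute.*

As in [20, Theorem 3.5], the error decreases geometrically until it reaches statistical precision. Here no feature has to survive screening, and the final precision does not involve the largest eigenvalue of a Gram matrix. The relevant features may be arbitrarily weak, or marginally uncorrelated with the response.

**Tradeoffs depending on conditioning.** On general designs, Theorem 3.5 uses more rounds than [20]. On well-conditioned designs the saving in bits is available with logarithmically many rounds.

**Theorem 3.6.** *Assume Conditions 3.1 and 3.3, and let $k\ge s$. Let $T\ge0$ be the least integer with $\vartheta_T\le(4\sigma/L)\sqrt{\log D/N}$. With probability at least $1-T/D^2$, Algorithm 3 satisfies*
$$\|\beta_T-\beta^*\|_\Gamma+\|\beta_T-\beta^*\|_2+\frac{\|\beta_T-\beta^*\|_1}{\sqrt s}\le C\epsilon_{\rm st}(s)$$
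*and sends at most*
$$C\Psi(s)\big(N+k\log D\,\log(2+B/\sigma)\big)$$
*bits in $2T$ rounds. The constant $C$ depends only on $\alpha$ and $L$.*

The error depends on the true sparsity $s$, which the algorithm is not given. The comparison with [5] in the introduction follows by taking $k=\lfloor N/(\log D\log N)\rfloor$ and $B=O(N)$.

By (1), $\Psi\le m+m\log(1+m)$ and $\Psi\le m+B^2/\sigma^2$. This gives the following consequence.

**Corollary 3.7.** *Suppose $N\ge kT\log^4D$ in Theorem 3.5, or $N\ge k\log D\,\log(2+B/\sigma)$ in Theorem 3.6. Then the cost is $O(mN\log(1+m))$ bits. If also $B^2/\sigma^2=O(m)$, it is $O(mN)$ bits.*

## 4 Optimality of the communication cost

The lower bound allows every machine to know $y$. The estimate may be output by the center or blockwise by the machines. The cost of a protocol is the largest number of bits it sends in any execution.

**Theorem 4.1.** *Fix $C_0\ge1$, $\tau>0$, $0<\alpha\le1/8$ and $L\ge1$. There are $c_*,C_*>0$, depending only on these numbers, with the following property. Suppose*
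$$m\ge2,\quad k\ge C_*,\quad N\ge C_*k\log D,\quad D\ge(mN)^{1+\tau},\quad B\ge C_*\max\{\sigma,\sqrt k\,\epsilon_{\rm st}(k)\}.$$
*Call a protocol accurate if, for every $(X,\beta^*)$ satisfying Conditions 3.1(a), 3.2 and 3.3, and for i.i.d. centered Gaussian errors of any variance at most $\sigma^2$, with probability at least $2/3$ it achieves*
$$\|\widehat\beta-\beta^*\|_1\le C_0\sqrt k\,\epsilon_{\rm st}(k)\quad\text{or}\quad\|\widehat\beta-\beta^*\|_2\le C_0\epsilon_{\rm st}(k).$$
*For some partition of the columns, every accurate randomized protocol costs at least $c_*N\Psi(k)$ bits.*

The proof, in Appendix B, uses Gaussian designs whose covariance is close to a multiple of the identity. It accounts for the two terms of (1) separately. To find a weak feature, a machine must learn $\Omega(N)$ bits about the residual. To make that much information available at all, the machines holding strong features must reveal information at each of logarithmically many scales.

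Stopping Algorithms 2 and 3 if they exceed their bit budgets gives the exact order.

**Corollary 4.2.** *In the parameter range of Theorem 4.1, let $C_0$ be a sufficiently large constant. For the worst partition, the least cost of attaining $\ell_1$ error $C_0\sqrt k\,\epsilon_{\rm st}(k)$ with probability $2/3$ under such Gaussian errors is $\Theta(N\Psi(k))$ in each of the following classes:*

1. *problems satisfying Conditions 3.1(a) and 3.2, when $N\ge k\log^4D\,\log(2+B/\epsilon_{\rm st}(k))$;*
2. *problems with $s\le k$ satisfying Conditions 3.1(a) and 3.3, when $N\ge k\log D\,\log(2+B/\sigma)$.*

## 5 Conclusion and discussion

In the range of Corollary 4.2, the bit complexity of feature-distributed sparse regression is determined up to constants. For $m\le k$, it is $mN$ while $B/\sigma\lesssim\sqrt m$, grows logarithmically with the signal after that, and saturates at $mN\log m$.

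We do not claim that the number of rounds in Theorem 3.5 or its additive $\widetilde O(mk)$ term is optimal. The lower bound uses weak coefficients, so it does not exclude further savings under minimum-signal assumptions. The constants have not been optimized, and the algorithms have not been tested numerically.

## A Proofs of the upper bounds

### A.1 Proof of Lemma 3.4

**(a)** Modulo $2\pi$, we have $h(K_i-U_i)=t_i+e_i$, where $e_i$ is $h$ times the rounding error in step 2. Given $\xi$, the $e_i$ are independent and uniform on $[-h/2,h/2]$. Hence $e=\sum_ie_i$ is symmetric and independent of $\xi$, and $\mathbb Ee^2=mh^2/12\le\eta$.

The sign $\varsigma$ has conditional mean $\sin(\xi^Tr/\nu-e)$. Gaussian integration by parts gives
$$\mathbb E[\nu\varsigma\xi]=r\,\mathbb E\cos(\xi^Tr/\nu-e)=\mu r,\qquad \mu=\exp\Big(-\frac{\|r\|_2^2}{2\nu^2}\Big)\mathbb E\cos e\in[1-\eta,1].$$
Each coordinate of $\varsigma\bar X^T\xi$ has the same absolute value as a centered Gaussian of variance at most one. The sub-Gaussian Hoeffding inequality and a union bound prove (a).

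**(b)** Since $|K_i|\le\min\{q,1+|t_i|/h\}$,
$$\sum_i\log(2+\mathbb E|K_i|)\le Cm+\sum_i\log\big(1+\sqrt m\min\{1,u_i/\sigma\}\big)+\sum_i\frac{\sqrt m\,u_i'}{\nu}.$$
The last sum is at most $m$. The middle sum has at most $a=\min\{m,k\}$ nonzero terms. By concavity it is at most
$$a\log\Big(1+\sqrt m\min\Big\{1,\frac{2B}{a\sigma}\Big\}\Big)\le a\log\big(2\sqrt{m/a}\big)+a\log\Big(1+\min\Big\{a,\frac{B^2}{a\sigma^2}\Big\}^{1/2}\Big)\le C\Psi(k).$$

Put $Y=m^{-1}\sum_i\log(2+|K_i|)$. Hölder's inequality gives $\mathbb E\exp Y\le\exp(C\Psi(k)/m)$. By Markov's inequality, the sum of the $n$ independent copies of $Y$ exceeds $Cn\Psi(k)/m+n$ with probability at most $\exp(-n)\le D^{-4}$. The uploads cost at most $Cm$ times this sum, and the broadcasts cost $mn$ bits. ∎

### A.2 Proof of Theorem 3.5

Define the norm $\|v\|_*=\|v\|_\Gamma+\|v\|_1/\sqrt k$. We show by induction that
$$\|\beta_t-\beta^*\|_*\le\rho_t,\qquad\|\beta_t\|_1\le2B.\tag{3}$$
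This holds for $t=0$ because $\|v\|_\Gamma\le\|v\|_1$. Fix $t<T$ and condition on a past for which (3) holds. Write $\Delta=\beta^*-\beta_t$.

**Step 1: the correlations.** Here $r=\bar X\Delta+\epsilon/\sqrt N$, so $\|r\|_2\le\rho+2\sigma$. Also $\rho>(4/\eta)\epsilon_{\rm st}(k)$. On the event in Lemma 3.4(a),
$$\|g-\mu\Gamma\Delta\|_\infty\le C\nu\sqrt{\log D/n_t}+2\sigma\sqrt{\log D/N}\le\eta\rho/\sqrt k.$$
Therefore $\|g\|_\infty\le2\rho$ and
$$|g^Tv-\Delta^T\Gamma v|\le\eta\rho\|v\|_*\quad\text{for every }v.\tag{4}$$

**Step 2: a small objective value implies contraction.** We claim that the function $f$ in (2) satisfies
$$f(b)\le f(\beta^*)+\rho^2/512\quad\Longrightarrow\quad\|b-\beta^*\|_*\le\rho/2.\tag{5}$$
Let $\|v\|_*=\rho/2$ and $d=\|v\|_\Gamma$. By (4),
$$f(\beta^*+v)-f(\beta^*)\ge E-\eta\rho^2/2,\qquad E=\tfrac12d^2+\lambda(\|v_{S^c}\|_1-\|v_S\|_1).$$

If $\|v_{S^c}\|_1\le2\|v_S\|_1$, Condition 3.2 gives $\|v_S\|_1\le\sqrt kd$ and hence $\rho/2\le4d$. Then $E\ge d(d/2-\rho/32)\ge\rho^2/256$.

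Otherwise $\|v_{S^c}\|_1-\|v_S\|_1\ge\|v\|_1/3$, and
$$E\ge\frac{d^2}2+\frac\rho{96}\Big(\frac\rho2-d\Big)\ge\Big(\frac1{192}-\frac1{2\cdot96^2}\Big)\rho^2\ge\frac{\rho^2}{256}.$$

In both cases $f(\beta^*+v)-f(\beta^*)>\rho^2/512$. Convexity extends this inequality to all $v$ with $\|v\|_*\ge\rho/2$, which proves (5).

**Step 3: the inner loop.** By (3) and the choice of $o$, we have $\|\beta^*-o\|_1\le R$. Let $\widehat b_l$ be $b_l$ with $Z$ in place of $\widetilde Z$, so that $\|b_l-\widehat b_l\|_1\le RD^{-3}$. The points $\widehat b_l$ are the iterates of exponential weights on the $2D$ vertices of the $\ell_1$ ball with center $o$ and radius $R$. The standard regret bound [4, Chapter 2], valid for every sequence $G_l$, is
$$\sum_lG_l^T(\widehat b_l-\beta^*)\le\frac{R\log(2D)}\gamma+\frac{R\gamma}2\sum_l\|G_l\|_\infty^2.\tag{6}$$

Put $d_l=\|b_l-\beta^*\|_\Gamma$ and $w_l=d_l^2+\rho^2$. Since $\|b_l-\beta^*\|_1\le3R$, we have $w_l\le10k\rho^2$. Also $\|b_l-\beta_t\|_\Gamma\le d_l+\rho$.

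The vector $\phi_l$ is independent of the history that determines $b_l$, and $J\le D^2$. By Gaussian tail bounds, with probability at least $1-D^{-4}$, for all $l$,
$$\|\phi_l\|_\infty\le C\sqrt{\log D},\qquad|\phi_l^T(b_l-\beta_t)|\le C\sqrt{w_l\log D}.$$
On this event $\|G_l\|_\infty^2\le Cw_l\log^2D$. By the choice of $\gamma$, the right side of (6) is at most $Ck\rho^2\log^3D+\eta\sum_lw_l$.

Next consider
$$M_l=(b_l-\beta_t)^T(\Gamma-\phi_l\phi_l^T)(b_l-\beta^*).$$
Given the past, $-M_l$ is a centered product of two Gaussians with standard deviations at most $d_l+\rho$ and $d_l$. Its conditional moment generating function is therefore at most $\exp(Cx^2w_l^2)$ for $|x|\le c/w_l$. Taking $x=c\eta/(k\rho^2)$ makes $\exp(x\sum_l(M_l-\eta w_l))$ a supermartingale. So, with probability at least $1-D^{-4}$,
$$\sum_lM_l\le\eta\sum_lw_l+Ck\rho^2\log D.\tag{7}$$

The vector $\bar G_l=\Gamma(b_l-\beta_t)-g+\lambda\operatorname{sign}(b_l)$ is a subgradient of $f$ at $b_l$. Expanding the quadratic part of $f$ gives
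$$f(b_l)-f(\beta^*)+\tfrac12d_l^2\le\bar G_l^T(b_l-\beta^*)\le G_l^T(\widehat b_l-\beta^*)+M_l+2\eta\rho^2.$$
The last term covers the two rounding errors, which are at most $RD^{-3}\|G_l\|_\infty$ and $3R^2D^{-3}\|\phi_l\|_\infty$. Each is at most $CD^{-3}k\rho^2\log D\le\eta\rho^2$.

Sum over $l$ and use (6) and (7). The terms $2\eta d_l^2$ on the right are absorbed by $\frac12d_l^2$ on the left. By convexity and the choice of $J$,
$$f(\beta_{t+1})-f(\beta^*)\le\frac{Ck\rho^2\log^3D}J+4\eta\rho^2\le5\eta\rho^2<\frac{\rho^2}{512}.$$
Now (5) gives the first part of (3) at $t+1$. For the second part, $\|\beta_{t+1}\|_1\le(1+D^{-3})B$ if $R=B$. Otherwise $\|\beta_{t+1}\|_1\le B+\sqrt k\rho/2\le2B$.

**Step 4: communication.** Lemma 3.4(b) applies with the following choices. If $k\ge m$, take $u_i=\|\beta_t^{(i)}\|_1$ and $u_i'=0$. If $k<m$, take $u_i=\|\beta^{*(i)}\|_1$ and $u_i'=\|\Delta^{(i)}\|_1$, so that $\sum_iu_i'\le\sqrt k\rho\le\sqrt m\nu$. Summing a geometric series,
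$$\sum_{t<T}n_t\le Ck\log D\sum_{t<T}\Big(1+\frac{\sigma^2}{\rho_t^2}\Big)\le C(kT\log D+N).$$

In an inner iteration, each machine sends two numbers: the logarithm of its part of $Z$, and its part of $\phi_l^T(b_l-\beta_t)/R$. On the events above these have magnitude at most $D^3$, and absolute precision $D^{-5}$ suffices. The replies $\log\widetilde Z$ and $p_l/R$ are encoded in the same way. An inner iteration thus takes four rounds and $O(m\log D)$ bits.

Since $\Psi(k)\le Cm\log D$, the stated bounds follow. Each stage fails with probability at most $4D^{-4}\le D^{-2}$. ∎

### A.3 Proof of Theorem 3.6

Let $v_t=\beta_t-\beta^*$ and $s'=\lceil144\kappa^2s\rceil$, so that $s+2s'\le300\kappa^2s$. We show by induction that
$$\|v_t\|_2\le\min\{12\kappa\sqrt s\,\vartheta_t,\,2\kappa B\},\qquad|\operatorname{supp}(\beta_t)\setminus S|\le s'.\tag{8}$$
This holds for $t=0$. Assume it holds at some $t<T$. Then $\|r\|_2\le\sqrt L\|v_t\|_2+2\sigma\le\sqrt\eta\,\nu_t$. By Lemma 3.4(a), Condition 3.1(b) and the definition of $T$,
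$$\beta_t+g/L=\beta^*+z+e,\qquad z=(I-\mu\Gamma/L)v_t,\qquad\|e\|_\infty\le\vartheta_t.$$
For every $A\supseteq\operatorname{supp}(v_t)$ with $|A|\le s+2s'$, Condition 3.3 gives
$$\|z_A\|_2\le\big(1-\tfrac1{2\kappa}\big)\|v_t\|_2.\tag{9}$$

An index $j\notin S$ survives thresholding only if $|z_j|>\vartheta_t$. If $s'$ such indices survived, adding them to $\operatorname{supp}(v_t)$ would give $\|z_A\|_2>\sqrt{s'}\vartheta_t\ge\|v_t\|_2$. This contradicts (9), so the support bound holds at $t+1$.

The number ${\rm soft}_{2\vartheta_t}(\beta_j^*+e_j)$ lies between $0$ and $\beta_j^*$, and is within $3\vartheta_t$ of $\beta_j^*$. Soft thresholding is 1-Lipschitz, so
$$|v_{t+1,j}|\le|z_j|+\min\{3\vartheta_t,|\beta_j^*|\}.$$
Applying (9) to $A=S\cup\operatorname{supp}(\beta_t)\cup\operatorname{supp}(\beta_{t+1})$ yields
$$\|v_{t+1}\|_2\le\big(1-\tfrac1{2\kappa}\big)\|v_t\|_2+\min\{3\sqrt s\,\vartheta_t,B\}.$$
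This proves (8) at $t+1$. At $t=T$, (8) and Condition 3.3 give all three error bounds.

For the cost, use Lemma 3.4(b) with $s$ in place of $k$, with $u_i=\|\beta^{*(i)}\|_1$ and $u_i'=\sqrt L\|v_t^{(i)}\|_2$. Cauchy–Schwarz gives $\sum_iu_i'\le\sqrt m\,\nu_t$. Moreover,
$$n_t\le C\log D\,\big(\sigma^2/\vartheta_t^2+\min\{k,B^2/\vartheta_t^2\}\big).$$
The terms $\sigma^2/\vartheta_t^2$ sum to $O(N/\log D)$. For the minima, distinguish three ranges:

- Those with $\vartheta_t\ge B/\sqrt k$ sum to $O(k)$.
- Those with $\sigma/\sqrt k<\vartheta_t<B/\sqrt k$ sum to $O(k\log(2+B/\sigma))$.
- Each remaining one is at most $\sigma^2/\vartheta_t^2$.

This gives the bit bound. Each stage takes two rounds and fails with probability at most $2D^{-4}$. ∎

**Collecting the estimate.** The output of Algorithm 3 has $O(s)$ nonzero entries. For Algorithm 2, put $\rho=(4/\eta)\epsilon_{\rm st}(k)$ and round each coordinate, independently and without bias, to a neighboring multiple of $\rho/\sqrt k$. Since $|S|\le k$ and $\|(\beta_T)_{S^c}\|_1\le\sqrt k\rho$, at most $2k$ entries remain nonzero in expectation. The rounding error $e$ satisfies $\mathbb E\|e\|_\Gamma^2\le2\rho^2$ and $\mathbb E\|e\|_1\le3\sqrt k\rho$. In either case, $O(k)$ index–value pairs in expectation bring the estimate to the center.

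## B Proof of the lower bound

Notation is local to this appendix. We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information, in nats.

For a deterministic protocol, let $\Pi_i$ be the string of bits on link $i$, and let $\Pi=(\Pi_i)_i$. Prefixing a string by its length in unary shows that
$$H(\Pi_i)\le2\,\mathbb E|\Pi_i|+1.\tag{10}$$
We use the usual rectangle properties. Given $y$, the event $\{\Pi=\pi\}$ is a product of events, one for each machine. The event $\{\Pi_i=\pi_i\}$ is a product of an event for machine $i$ and an event for all the others. Finally, $\Pi$ is determined by $y$, $\Pi_i$ and the data of the other machines.

We also use the Shannon–Stam inequality [7]. If $Y_i$ are independent random vectors with densities and finite second moments, and $\sum_ic_i^2=1$, then
$$h\Big(\sum_ic_iY_i\Big)\ge\sum_ic_i^2h(Y_i).\tag{11}$$
Let $Y$ and $g$ be standard Gaussian vectors, with $g$ independent of $(Y,U)$. Applying (11) conditionally on $U$ gives
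$$I\big(\delta Y+\sqrt{1-\delta^2}\,g;\,U\big)\le\delta^2I(Y;U).\tag{12}$$

### B.1 Two information inequalities

**Lemma B.1** (refining a public sum). *Let $v_1,\dots,v_b\sim\mathcal N(0,\theta^2I_N)$ and $z,\xi\sim\mathcal N(0,I_N)$ be independent. Put $u=\sum_iv_i$ and $y=u+\varsigma z$, where $0<\varsigma\le1$. Machine $i$ holds $v_i$, and everyone knows $y$. Let $\mathcal K$ be the set of powers of two in $[\max\{1,\theta^{-2}\},b]$. Every deterministic protocol of finite cost satisfies*
$$|\mathcal K|\;I(u+\xi;\Pi\mid y)\le\frac1b\sum_iH(\Pi_i)+N.$$

*Proof.* Dividing by $\varsigma$ increases both $\theta$ and the variance of the added noise $\xi$. By data processing, it suffices to treat $\varsigma=1$.

For $0<t\le1$, split $z=z'+z''$ into independent centered Gaussians with covariances $tI$ and $(1-t)I$. Define
$$H_i(t)=H(\Pi\mid v_{-i},\,y,\,v_i+z').$$
By the last rectangle property, $0\le H_i(t)\le H(\Pi_i)$.

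Fix $q\in\mathcal K$ and a set $A$ of $q$ machines. Represent $z=\sum_{i\in A}z_i$ and $\xi=\sum_{i\in A}\xi_i$, with independent summands of law $\mathcal N(0,I/q)$. Let
$$Q=\big((v_i+z_i)_{i\in A},\,(v_i)_{i\notin A}\big).$$
Then $y$ is a function of $Q$. Hence
$$I(u+\xi;Q\mid y)\le I(z;Q\mid y)\le I(z;Q)=\frac N2\log\Big(1+\frac1{q\theta^2}\Big),$$
and the chain rule gives
$$I(u+\xi;\Pi\mid y)\le\frac N{2q\theta^2}+I(u+\xi;\Pi\mid Q).\tag{13}$$

Given $Q$, the vectors $Y_i=v_i+\xi_i$ for $i\in A$ are independent Gaussians with a common covariance. So (11), with $c_i=q^{-1/2}$, holds for them with equality. Given $(Q,\Pi)$ they are still independent, by the rectangle property, and (11) applies again. Subtracting the two relations gives
$$I(u+\xi;\Pi\mid Q)\le\frac1q\sum_{i\in A}I(Y_i;\Pi\mid Q)\le\frac1q\sum_{i\in A}I(Y_i;\Pi\mid Q,v_{-i}).\tag{14}$$
The second inequality holds because $Y_i$ and $v_{-i}$ are independent given $Q$.

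We claim that
$$I(Y_i;\Pi\mid Q,v_{-i})=H_i(1/q)-H_i(1/(2q)).\tag{15}$$
Knowing $(Q,v_{-i})$ is equivalent to knowing $(v_{-i},y,v_i+z_i)$ and the deviations of $(z_l)_{l\in A\setminus\{i\}}$ from their mean. These deviations are independent of $(v,z,z_i,\xi_i)$. Thus $H(\Pi\mid Q,v_{-i})=H_i(1/q)$.

Now put $z'=(z_i+\xi_i)/2$, $d=(z_i-\xi_i)/2$ and $z''=z-z'$. Then $z'$ has covariance $I/(2q)$ and is independent of $(d,z'')$. Knowing $(Q,v_{-i},Y_i)$ is equivalent to knowing $(v_{-i},y,v_i+z')$, the same deviations, and $d-\mathbb E[d\mid z'']$. The last two are jointly independent of $(v,z',z'')$. Thus $H(\Pi\mid Q,v_{-i},Y_i)=H_i(1/(2q))$, which proves (15).

Combine (13)–(15) and average over $A$:
$$I(u+\xi;\Pi\mid y)\le\frac N{2q\theta^2}+\frac1b\sum_i\big[H_i(1/q)-H_i(1/(2q))\big].$$
Sum over $q\in\mathcal K$. The first terms total at most $N$, and the differences telescope. ∎

The next lemma bounds the power of a test using information computed only under the null hypothesis.

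**Lemma B.2** (detecting a correlation). *Under $P_0$, let $\zeta,w$ be independent standard Gaussian vectors that are also conditionally independent given $U$. Let $\ell(\zeta,\cdot)$ be the density of $\mathcal N(\delta\zeta,(1-\delta^2)I)$ relative to $\mathcal N(0,I)$, and let $dP_1=\ell(\zeta,w)\,dP_0$. Put $w'=\delta\zeta+\sqrt{1-\delta^2}\,g$, with $g$ a fresh standard Gaussian vector. For every $M>1$,*
$${\rm TV}(P_0^U,P_1^U)\le\frac{I_0(w';U)+1}{\log M}+M\sqrt{I_0(w;U)/2},$$
*where $I_0$ is computed under $P_0$.*

*Proof.* Let $\Phi=\mathcal N(0,I)$. Under $P_0$, let $F_U$ be the law of $w$ given $U$, and let $f_U$ be the density of $w'$ given $U$ relative to $\Phi$. By conditional independence,
$$\frac{dP_1^U}{dP_0^U}=\int f_U\,dF_U\ge\int\min\{f_U,M\}\,dF_U\ge1-\int_{f_U>M}f_U\,d\Phi-M\,{\rm TV}(F_U,\Phi).$$
Since $x\log x\ge-1$,
$$\int_{f_U>M}f_U\,d\Phi\le\frac{1+\int f_U\log f_U\,d\Phi}{\log M}.$$
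The integral on the right has expectation $I_0(w';U)$. Now use ${\rm TV}(P_0^U,P_1^U)=\mathbb E_0(1-dP_1^U/dP_0^U)_+$, together with the inequalities of Pinsker and Jensen. ∎

### B.2 The hard distribution

By scaling, take $\sigma=1$. Set
$$s_0=\lfloor k/24\rfloor,\quad b=\min\{\lfloor m/2\rfloor,\,s_0,\,\lfloor B^2/64\rfloor\},\quad\theta=\frac B{8b},\quad\delta=1000\,C_0\sqrt{\frac{\log D}N}.$$
We choose $C_*$ last. Taking it large makes $s_0\delta^2$ as small as needed, and makes $s_0$, $N$ and $D$ as large as needed. Since $b\theta^2\ge1$, the number $\omega=\sqrt{b\theta^2/(1+b\theta^2)}$ satisfies $\omega^2\in[\frac12,1)$.

Each of the first $b$ machines holds one *strong* column $x_i\sim\mathcal N(0,I_N)$, independently. With an independent $z\sim\mathcal N(0,I_N)$, define
$$u=\theta\sum_{i\le b}x_i,\qquad y=u+z,\qquad\zeta=\omega y-u/\omega.$$
A covariance calculation shows that $\zeta$ is standard Gaussian and independent of $y$.

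The remaining $D'=D-b\ge D/2$ columns are *weak*. They are spread evenly over the other machines, with at most $3D'/m$ on each. Draw independent $\chi_j\sim{\rm Bernoulli}(s_0/D')$ and $g_j\sim\mathcal N(0,I_N)$, and set
$$w_j=\begin{cases}\delta\zeta+\sqrt{1-\delta^2}\,g_j,&\chi_j=1,\\ g_j,&\chi_j=0.\end{cases}$$
Call column $j$ *planted* if $\chi_j=1$. The design $X$ has columns $x_i/2$ and $w_j/2$. The number $p$ of planted columns lies in $[s_0/2,2s_0]$ with probability at least $0.95$. Condition on such a $\chi$.

**The model is sparse and linear.** Put $e=\delta(1-\omega^2)/\omega$. For planted $j$,
$$w_j+eu=\delta\omega z+\sqrt{1-\delta^2}\,g_j.$$
Gaussian conditioning therefore gives
$$\mathbb E[y\mid X,\chi]=u+\lambda\sum_{j:\chi_j=1}(w_j+eu),\qquad\lambda=\frac{\delta\omega}{1-\delta^2+p\delta^2\omega^2}\in[\delta/2,\,2\delta].$$
The residual is independent of $X$, with i.i.d. centered Gaussian entries of variance at most one.

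So $y=X\beta^*+\epsilon$, where the planted coefficients lie in $[\delta,4\delta]$, the strong coefficients lie in $[0,4\theta]$, and all others vanish. In particular, $s\le3s_0$ and $\|\beta^*\|_1\le B/2+8s_0\delta\le B$.

**The design is well conditioned.** The rows of $2X$ are i.i.d. $\mathcal N(0,\Sigma)$, and
$$\big|\|\Sigma^{1/2}v\|_2-\|v\|_2\big|\le(\delta^2+\delta\sqrt{2s_0})\|v\|_2.$$
We use the matrix deviation inequality [14]. For a standard Gaussian matrix $G$ with $N$ rows and a subset $\mathcal T$ of the unit sphere with Gaussian width $\mathcal W$, with probability at least $0.99$,
$$\sup_{x\in\mathcal T}\big|\|Gx\|_2/\sqrt N-1\big|\le C(\mathcal W+1)/\sqrt N.$$
Apply it to the normalized vectors $\Sigma^{1/2}v$ with $\|v\|_1\le20\kappa\sqrt k\|v\|_2$. This set has width at most $C\kappa\sqrt{k\log D}$. For all such $v$ we obtain
$$\|v\|_2^2/8\le\|v\|_\Gamma^2\le\|v\|_2^2.$$
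This gives Conditions 3.1(a) and 3.3. It also gives Condition 3.2, because on its cone $\|v_S\|_1^2\le3s_0\|v\|_2^2\le k\|v\|_\Gamma^2$.

### B.3 Proof of Theorem 4.1

**Step 1: estimation identifies planted columns.** Take an accurate protocol. By averaging, fix its randomness so that, with probability at least $0.6$ under the hard distribution, $p\in[s_0/2,2s_0]$ and one of the two error bounds holds.

Let $\widehat S$ be the set of weak indices with $|\widehat\beta_j|\ge\delta/2$. Replace it by the empty set if it has more than $3s_0$ elements. If the machines hold the output, they can report $\widehat S$ to the center with $O(ms_0\log D)$ extra bits. For large $C_*$ this is an arbitrarily small multiple of $mN$, so it suffices to bound the cost $\Lambda$ of the extended protocol. We may assume $\Lambda\le mN\log D$, since $\Psi(k)\le m\log D$.

Either error bound implies that $\widehat S$ differs from the planted set in at most $k/500\le s_0/8$ places. So $\widehat S$ contains at least $0.6\cdot3s_0/8>s_0/5$ planted indices in expectation. Let $P_0^j$ and $P_1^j$ be the laws of $(\chi_{-j},X,y)$ given $\chi_j=0$ and $\chi_j=1$. Averaging over weak indices,
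$$\operatorname{avg}_jP_1^j(j\in\widehat S)\ge\frac15,\qquad\operatorname{avg}_jP_0^j(j\in\widehat S)\le\frac{6s_0}{D'}\le\frac1{20}.\tag{16}$$

**Step 2: identification requires $\Omega(N)$ information.** Let $i(j)$ be the machine holding column $j$. Let $V_j$ consist of $y$, $\chi_{-j}$ and the planted columns other than $j$. Put $U_j=(V_j,\Pi_j')$, where we consider two choices:
$$\Pi_j'=\big(\Pi_{i(j)},\mathbf 1\{j\in\widehat S\}\big)\qquad\text{or}\qquad\Pi_j'=\Pi.$$
In either case $U_j$ determines whether $j\in\widehat S$.

Under $P_0^j$ and given $V_j$, the unplanted columns on machine $i(j)$ are independent of all other columns. By the rectangle properties, this remains true given $U_j$. Hence $w_j$ and $\zeta$ are conditionally independent given $U_j$. Also $dP_1^j=\ell(\zeta,w_j)\,dP_0^j$, so Lemma B.2 applies. We bound its two information terms, writing $I_0$ for information under $P_0^j$.

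Given $\chi$, $y$ and the planted columns, the unplanted columns are independent standard Gaussians. Their mutual informations with $\Pi$ therefore sum to at most the conditional entropy of $\Pi$. Since $\mathbb P(\chi_j=0)\ge\frac12$, (10) gives
$$\operatorname{avg}_jI_0(w_j;U_j)\le\frac{2H(\Pi)}{D'}\le\frac{2(2\Lambda+m)}{D'}\le12D^{-\tau'}\log D,\qquad\tau'=\frac\tau{1+\tau}.\tag{17}$$

For the other term, take a fresh $\xi\sim\mathcal N(0,I_N)$ and put
$$\widetilde\zeta=\frac{\zeta-\xi/\omega}{\sqrt{1+\omega^{-2}}}=\frac{\omega y-(u+\xi)/\omega}{\sqrt{1+\omega^{-2}}}.$$
The vector $w'$ in Lemma B.2 can be generated from $\widetilde\zeta$ as in (12), with correlation $\delta\sqrt{1+\omega^{-2}}\le\sqrt3\,\delta$. Also
$$I_0(\widetilde\zeta;V_j)\le I_0(\zeta;V_j)=\frac N2\,\mathbb E_0\log\Big(1+\frac{p\delta^2}{1-\delta^2}\Big)\le Ns_0\delta^2.$$
Since $V_j$ contains $y$, (12) and the chain rule give
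$$I_0(w';U_j)\le3\delta^2\big(Ns_0\delta^2+I_0(u+\xi;\Pi_j'\mid V_j)\big).\tag{18}$$

Apply Lemma B.2 with $M=D^{\tau'/4}$ and average over $j$. By (16), the left side averages to at least $3/20$. By (17) and Jensen's inequality, the last term averages to at most $1/40$ for large $D$. Also $1/\log M\le1/40$. So (18) yields
$$Ns_0\delta^2+\operatorname{avg}_jI_0(u+\xi;\Pi_j'\mid V_j)\ge\frac{\log M}{30\delta^2}=2c_1N,$$
where $c_1>0$ depends only on $C_0$ and $\tau$. Taking $C_*$ so large that $s_0\delta^2\le c_1$, we obtain, for both choices of $\Pi_j'$,
$$\operatorname{avg}_jI_0(u+\xi;\Pi_j'\mid V_j)\ge c_1N.\tag{19}$$

**Step 3: the links to the weak machines.** Use the first choice of $\Pi_j'$. The expected length of a link under $P_0^j$ is at most twice its unconditional expected length. Each machine holds at most $3D'/m$ weak columns. Hence
$$\operatorname{avg}_j\mathbb E_0|\Pi_{i(j)}|\le6\Lambda/m.$$
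By (10) and (19), $c_1N\le12\Lambda/m+2$. For large $N$ this gives
$$\Lambda\ge c_1mN/24.\tag{20}$$

**Step 4: the links to the strong machines.** Use $\Pi_j'=\Pi$, and fix $\chi$ with $\chi_j=0$. For every planted $l$,
$$\omega^2y-\frac\omega\delta w_l=u-\frac{\omega\sqrt{1-\delta^2}}\delta\,g_l.$$
Thus $V_j$ is equivalent to a collection of observations of $u$ with independent Gaussian errors, one of which is $y$. Their precision-weighted mean has the form $\bar y=u+\varsigma\bar z$, where $\varsigma\le1$ and $\bar z$ is standard Gaussian and independent of the strong columns.

The deviations of these observations from $\bar y$, together with the unplanted columns, are independent of $(x_1,\dots,x_b,\bar z,\xi)$. Conditioning also on the unplanted columns can therefore only increase the information in (19). Once the deviations and the unplanted columns are fixed, all data other than the strong columns are functions of $\bar y$. The center can then simulate the weak machines.

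Lemma B.1, with $v_i=\theta x_i$, together with (10) and (19), now gives
$$c_1N|\mathcal K|\le2\Lambda/b+1+N.$$
Since $b\le m$, combining this with (20) shows that
$$\Lambda\ge c_2N\,(m+b|\mathcal K|),\tag{21}$$
where $c_2>0$ depends only on $c_1$.

**Step 5: comparison with $\Psi$.** Recall that $a=\min\{m,k\}$. If $B^2\le64a$, then $\Psi(k)\le6m$ and (21) suffices. Otherwise $a/48\le b\le a$, and
$$|\mathcal K|\ge\log_2\min\{b,b\theta^2\}-1\ge\log_2\min\{a,B^2/a\}-7.$$
Therefore $\Psi(k)\le C(m+b|\mathcal K|)$, and (21) completes the proof. ∎
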